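# Exact number of quadratures for the cumulants of the Lyapunov exponent in one-dimensional Anderson Localization with white-noise potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the one-dimensional Schrödinger equation with Gaussian white-noise potential, we determine how far the known integral representations of the cumulants of the Lyapunov exponent can be simplified as functions of the energy. The periodicity condition of the Euler-Lagrange optimization is a first integral of a Painlevé II flow whose time is the energy, so that all the cumulants follow from a single first-order partial differential equation. We prove that the smallest order of an algebraic differential equation in the energy satisfied by the $n$-th cumulant is exactly $\lfloor (n+1)^2/2\rfloor$. When this cumulant is built from Airy functions via primitives with respect to the energy, the minimal number of primitives is $\lfloor (n+1)^2/2\rfloor-2$, and their minimal nesting depth is $\lceil\log_2 n\rceil$. The cumulants are algebraically independent functions of the energy. Outside a countable set of energies, neither the scaled cumulant generating function nor the rate function satisfies an algebraic differential equation. As an application, the ratio of the first two scaled cumulants at zero energy is $\ln 3$.

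## I. Introduction

The Halperin model [1] is the basic example of a continuous product of random matrices whose typical Lyapunov exponent is known exactly, in terms of Airy functions [2]. Its finite-size fluctuations are less explicit. Schomerus and Titov [3] wrote the $n$-th cumulant as a $2n$-fold integral, and Texier [4] reduced the variance to a single integral. Monthus [5] analyzed general 2D matrix Langevin dynamics via the large deviations at level 2.5 of the Riccati process, and solved the resulting Euler-Lagrange equation perturbatively to obtain the first four cumulants as nested integrals. The generating function is known exactly at even integer arguments [3,6]. Exact results also exist for Cauchy disorder [7] and for the total Lyapunov exponent of a multichannel model [8].

It is remarked in [5] that the full generating function can rarely be computed. To our knowledge, however, no published result excludes that the nested integrals of the Halperin model all collapse onto finitely many special functions, as the first one does. In the present paper, we prove lower bounds on the complexity of every cumulant, and we construct formulas that reach these bounds.

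We use ideas from two other fields.

(i) The Lax pair of Painlevé II is due to Flaschka and Newell and to Jimbo and Miwa [9]. Its link with anharmonic oscillators, and the evaluation of monodromy data at large time, go back to Its and Novokshenov [10] (see also [11]). We rederive what is needed for the boundary condition of the Riccati ring.

(ii) Casale and Weil [12] computed the differential Galois group of the third variational equation of Painlevé II along its zero solution, and found the five-dimensional representation of $SL(2,\mathbb C)$ that appears below. To treat all orders, we use the independence theorem for iterated integrals of Deneufchâtel, Duchamp, Hoang Ngoc Minh and Solomon [13], together with the derivations that they describe.

The plan is the following. Section II introduces the model and states the results. In section III, the Euler-Lagrange problem is turned into a conserved quantity. Section IV constructs the formulas, and section V proves that they are optimal. Section VI contains our conclusions. Appendix A gives the analytic estimates, and Appendix B the explicit first cumulants.

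## II. Cumulants of the Lyapunov exponent for the Halperin model

We recall the Euler-Lagrange problem in subsection A and the Airy functions in subsection B. The measures of complexity are defined in subsection C, and the results are stated in subsection D.

### A. Scaled cumulant generating function $\mu(k,E)$

We consider the equation

$$-\psi''(x)+\sqrt{2D}\,\eta(x)\psi(x)=E\psi(x)\tag{1}$$

with a normalized Gaussian white noise $\eta$, a real energy $E$ and a fixed non-zero initial condition. A rescaling of $x$ allows us to set $D=1$. We measure the growth by the modulus of $(\psi,\psi')$:

$$\mu(k,E)=\lim_{L\to\infty}\frac1L\ln\Big\langle\big[\psi^2(L)+\psi'^2(L)\big]^{k/2}\Big\rangle=\sum_{n\ge1}\mu_n(E)\,k^n .\tag{2}$$

The existence and the analyticity of this limit for small $k$ are part of section III. The $n$-th scaled cumulant is $n!\,\mu_n(E)$, and the rate function $I(\lambda)$ is the Legendre transform of $\mu$ with respect to $k$.

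The Riccati variable $R=\psi'/\psi$ is driven by the force $F(R)=-E-R^2$. If the effective force of [5] is written as $G=F+2\phi$, the Euler-Lagrange equation and its periodicity condition become

$$\phi'+\phi^2-(R^2+E)\phi+kR=\mu,\qquad \mathrm{PV}\!\int_{-\infty}^{+\infty}\phi\,dR=0,\tag{3}$$

where PV denotes the symmetric limit at infinity.

### B. Airy amplitude $\ell(E)$ and Airy phase $\theta(E)$

A dot denotes $d/dE$. The functions

$$u=\sqrt\pi\,[\mathrm{Bi}(-E)+i\,\mathrm{Ai}(-E)]=\sqrt\ell\,e^{i\theta},\qquad v=\sqrt\pi\,[\mathrm{Bi}(-E)-i\,\mathrm{Ai}(-E)]=\sqrt\ell\,e^{-i\theta}\tag{4}$$

solve $\ddot w+Ew=0$ and satisfy

$$\dot uv-u\dot v=2i,\qquad \dot\theta=1/\ell,\qquad 2\ell\ddot\ell=\dot\ell^2-4E\ell^2+4 .\tag{5}$$

For $E\to+\infty$, one has [14]

$$\ell=E^{-1/2}[1+O(E^{-3})],\qquad \dot u\dot v=E^{1/2}[1+O(E^{-3})],\qquad\dot\ell=O(E^{-3/2}).\tag{6}$$

We call $K=\mathbb C(E,u,\dot u,v,\dot v)$ the Airy field. Its differential Galois group over $\mathbb C(E)$ is $SL(2,\mathbb C)$ [15].

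### C. Order, number of quadratures and depth

The *order* of a function $f(E)$ is the smallest $d$ such that $Q(E,f,\dot f,\dots,f^{(d)})=0$ for some non-zero complex polynomial $Q$.

A *formula* for $f$ is a finite tower of differential fields of meromorphic germs at a real point, which starts from $K$ and ends with a field containing $f$. Two kinds of steps are allowed:

- a *free step* adjoins an algebraic element, or an element $q$ such that $\dot q/q$ lies in the current field;
- a *layer* adjoins finitely many primitives of elements of the current field.

The *number of quadratures* is the total number of primitives adjoined in the layers, and the *depth* is the number of layers. So algebraic operations, exponentials and complex constants cost nothing. All primitives are taken with respect to the energy.

### D. Statement of the results

**Theorem 1.** *Let $y(\xi,E)=\sum_{n\ge2}k^ny_n(\xi,E)$ be the formal series of trigonometric polynomials in $\xi$ determined recursively by*

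$$\partial_Ey+\partial_\xi\Big[\ell^2\sin^2(\theta-\xi)\,\big(k\cos(\theta-\xi)+y\sin(\theta-\xi)\big)^2\Big]=0,\qquad \lim_{E\to+\infty}y_n=0 .\tag{7}$$

*This series exists, and for every real $E$*

$$\mu_1=-\frac{\dot\ell}{2\ell},\qquad \mu_n(E)=-\frac{y_n(\theta(E),E)}{\ell(E)}\quad(n\ge2).\tag{8}$$

The value of $\mu_1$ is the classical one [2]. The next theorem is the main result. It involves the integers

$$d_n=\Big\lfloor\frac{(n+1)^2}{2}\Big\rfloor=2,\,4,\,8,\,12,\,18,\dots\tag{9}$$

**Theorem 2.** *For every $n\ge1$:*

*(a) the order of $\mu_n$ is exactly $d_n$;*

*(b) the minimal number of quadratures of a formula for $\mu_n$ is exactly $d_n-2$;*

*(c) the minimal depth of a formula for $\mu_n$ is exactly $\lceil\log_2n\rceil$.*

The minima in (b) and (c) are taken separately. The four cumulants considered in [5] thus require $0,2,6,10$ quadratures.

**Theorem 3.** *The functions $\mu_1,\mu_2,\dots$ are algebraically independent over $\mathbb C(E)$. For $n\ge2$, the function $\mu_n$ is transcendental over the field generated by $K$, by $\mu_1,\dots,\mu_{n-1}$ and by all their derivatives. For every real $E$ outside a countable set, neither $k\mapsto\mu(k,E)$ near $k=0$ nor $\lambda\mapsto I(\lambda)$ near its minimum satisfies a non-trivial algebraic differential equation.*

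## III. The periodicity condition as a conserved quantity

In subsection A, Eq. (3) is embedded into a larger family, whose invariance under a Painlevé flow is shown in subsection B. The flow is written in Airy coordinates in subsection C, and the conserved quantity is identified at high energy in subsection D. We return to $\mu(k,E)$ in subsection E.

### A. Four-parameter extension of the Euler-Lagrange equation

For $\mathbf z=(\alpha,\dot\alpha,\beta,\dot\beta)\in\mathbb C^4$, we define

$$p=\alpha\beta,\quad r=\dot\alpha\beta+\alpha\dot\beta,\quad m=\dot\alpha\dot\beta,\quad L_1=\alpha R-\dot\alpha,\quad L_2=\beta R+\dot\beta ,\tag{10}$$

and we consider

$$\partial_R\phi=\mathcal R\equiv L_2+(R^2+E-2p)\phi-L_1\phi^2,\tag{11}$$

$$J(E,\mathbf z)=\frac1\pi\,\mathrm{PV}\!\int_{-\infty}^{+\infty}(p+L_1\phi)\,dR .\tag{12}$$

Let $\kappa=\sqrt{\max(1,E)}$ and $\tau=|\alpha|+|\beta|+(|\dot\alpha|+|\dot\beta|)/\kappa$. Appendix A shows that for every $E_*$ there is $\tau_0>0$ with the following properties in the domain $E\ge E_*$, $\tau<\tau_0$.

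Eq. (11) has a solution $\phi$ that is analytic in $(E,\mathbf z)$ and real for real parameters. This solution and its derivatives in the parameters are $O(1/|R|)$, locally uniformly. The function $J$ is analytic, and for $E\ge1$ it satisfies uniformly

$$J=\sqrt E\,p+\frac m{\sqrt E}+O\Big(\frac{\tau^2}E+\frac{\tau^4}{\sqrt E}\Big).\tag{13}$$

### B. Painlevé flow with the energy as time

Let $\mathbf z$ evolve according to the coupled Painlevé II equations

$$\ddot\alpha=-(E-2\alpha\beta)\alpha,\qquad\ddot\beta=-(E-2\alpha\beta)\beta .\tag{14}$$

Set $\mathcal S=\beta+R\phi-\alpha\phi^2$, and regard $\mathcal R$ and $\mathcal S$ as functions of three independent variables $(E,R,\phi)$. The comparison of the four powers of $\phi$ gives

$$\partial_E\mathcal R+\mathcal S\,\partial_\phi\mathcal R=\phi+(R-2\alpha\phi)\mathcal R=\partial_R\mathcal S+\mathcal R\,\partial_\phi\mathcal S .\tag{15}$$

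For the solution $\phi$ evaluated along the flow, the difference $\Delta=\dot\phi-\mathcal S$ therefore satisfies $\partial_R\Delta=(\partial_\phi\mathcal R)\Delta$, with $\partial_\phi\mathcal R=R^2+O(1)$. Since $\Delta$ is bounded for $R\to+\infty$, it vanishes. Then

$$\frac{d}{dE}(p+L_1\phi)=r+\dot L_1\phi+L_1\mathcal S=\alpha\mathcal R=\alpha\,\partial_R\phi .$$

The boundary terms vanish at infinity, so $J$ is constant along Eq. (14) as long as $\tau<\tau_0$.

### C. Airy coordinates $(X,Y,Z)$

The variables $(p,r,m)$ are algebraically independent and obey the closed system

$$\dot p=r,\qquad\dot r=2m-2(E-2p)p,\qquad\dot m=-(E-2p)r .\tag{16}$$

It has the form $\dot f=\{f,H\}$, with $H=p^2-Ep-m$ and the Poisson brackets

$$\{r,p\}=2p,\qquad\{r,m\}=-2m,\qquad\{m,p\}=r .\tag{17}$$

The linear part of Eq. (16) conserves the three coordinates

$$X=p\dot u^2-ru\dot u+mu^2,\qquad Y=p\dot u\dot v-\tfrac12r\dot\ell+m\ell,\qquad Z=p\dot v^2-rv\dot v+mv^2 .\tag{18}$$

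With Eq. (5), one finds

$$\{X,Y\}=2iX,\quad\{Y,Z\}=2iZ,\quad\{X,Z\}=4iY,\qquad p=\tfrac14\,(2uvY-v^2X-u^2Z).\tag{19}$$

In these coordinates, only the term $p^2$ of the Hamiltonian remains. A formal series $f(E;X,Y,Z)$ is thus a *first integral* when

$$\partial_Ef=\{p^2,f\}.\tag{20}$$

### D. Identification of $J$ at high energy

Write $(\alpha,\dot\alpha)=\zeta_1(u,\dot u)+\zeta_2(v,\dot v)$ and $(\beta,\dot\beta)=\zeta_3(u,\dot u)+\zeta_4(v,\dot v)$. Then $X,Y,Z$ are quadratic forms in $\zeta$ with constant coefficients.

On the unit polydisc in $\zeta$, one has $\tau=O(E^{-1/4})$, so Eqs (6) and (13) give $J-Y=O(E^{-3/2})$. By the Cauchy inequalities, the same bound holds for each Taylor coefficient in $\zeta$.

In the variables $\zeta$, Eq. (14) is a homogeneous cubic system. Its coefficients are quartic in $(u,v)$, hence $O(1/E)$. By induction on the degree, each Taylor coefficient of $\zeta(E)$, as a function of its value at a fixed energy $E_1$, grows at most as a power of $\ln E$. The conservation of $J$ then gives, coefficient by coefficient,

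$$J(E_1,\cdot)=\lim_{E\to+\infty}Y(E).$$

Since Eq. (16) is closed, $Y(E)$ is a series in the initial values of $(X,Y,Z)$ with linear part $Y$. The same is true of the limit. We conclude that $J$ is a solution of Eq. (20) of the form

$$J=Y+\sum_{a+b+c\ge2}J_{abc}(E)\,X^aY^bZ^c,\qquad J_{abc}(E)=O(E^{-3/2}).\tag{21}$$

### E. Secular equation for $\mu(k,E)$

Fix a small $\varepsilon>0$ and take $\mathbf z=(0,-\varepsilon,-k/\varepsilon,\mu/\varepsilon)$. Then $(p,r,m)$ is the point

$$P=(0,k,-\mu).$$

The function $\varepsilon\phi$, which we rename $\phi$ in this subsection, solves the differential equation in (3). The periodicity condition reads

$$J(P)=0 .\tag{22}$$

The linear part of $J(P)$ is $-k\dot\ell/2-\mu\ell$. Hence Eq. (22) has a unique small solution $\mu$, which is real analytic in $(k,E)$ and has first coefficient $-\dot\ell/(2\ell)$.

Let us check that this solution is the limit of Eq. (2). By Eq. (A3), one has $\phi=k/R+O(R^{-2})$. Together with Eq. (22), this shows that

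$$\Phi(\psi,\psi')=|\psi|^k\exp\int_0^{\psi'/\psi}\phi(R)\,dR$$

extends to a positive continuous function on $\mathbb R^2\setminus\{0\}$, homogeneous of degree $k$. Away from the zeros of $\psi$, one has $dR=-(E+R^2)dx+\sqrt2\,dB$ with a Brownian motion $B$. The Itô formula and Eq. (3) give

$$d\ln\Phi=(\mu-\phi^2)\,dx+\sqrt2\,\phi\,dB .$$

The zeros of $\psi$ are isolated, so the integrated identity extends across them by continuity. Since $\phi$ is bounded, $e^{-\mu x}\Phi$ is a martingale. Finally, $\Phi/(\psi^2+\psi'^2)^{k/2}$ lies between two positive constants, and Eq. (2) follows.

## IV. Construction of the formulas for the cumulants

Theorem 1 is proved in subsection A. The upper bounds of Theorem 2 are obtained in subsections B and C.

### A. First-order equation for $y(\xi,E)$

The parametrization

$$X=e^{2i\xi}(y-ik),\qquad Y=y,\qquad Z=e^{-2i\xi}(y+ik)\tag{23}$$

with $\{\xi,y\}=1$ reproduces the brackets of Eq. (19). It gives

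$$p=\ell\sin(\theta-\xi)\,[k\cos(\theta-\xi)+y\sin(\theta-\xi)].$$

By Eq. (21), the equation $J=0$ has a unique formal solution $y=\sum_{n\ge2}k^ny_n(\xi,E)$. Each $y_n$ is a trigonometric polynomial with coefficients $O(E^{-3/2})$. Implicit differentiation gives $\partial_EJ=-(\partial_yJ)\,\partial_Ey$ and $\partial_\xi J=-(\partial_yJ)\,\partial_\xi y$, which turns Eq. (20) into Eq. (7).

By Eq. (18), the point $P$ corresponds to $\xi=\theta$ and $y=\ell\,(k\mu_1-\mu)$. So Eq. (22) is Eq. (8), and Theorem 1 is proved.

Since Eq. (7) is a conservation law, we also obtain

$$\int_0^\pi y_n(\xi,E)\,d\xi=0 .\tag{24}$$

### B. Formula with $d_n-2$ quadratures and equation of order $d_n$

Let us instead solve $J=0$ in the form

$$Y=\Sigma(E;X,Z)=\sum_{a+b\ge2}\sigma_{ab}(E)X^aZ^b .$$

The series $Y-\Sigma$ is the product of $J$ by an invertible series, so Eq. (20) gives

$$\partial_E\Sigma=\{Y-\Sigma,\,p^2\}\big|_{Y=\Sigma}.\tag{25}$$

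The terms of degree $d$ on the right involve only the $\sigma_{ab}$ with $a+b<d$. Each $\sigma_{ab}$ therefore costs at most one quadrature.

The coefficients $\sigma_{aa}$ are free. Indeed, the mean value of $y_{2a}$ is $\sigma_{aa}$ plus a polynomial, with constant coefficients, in the $\sigma$'s of lower degree, and it vanishes by Eq. (24). Moreover

$$\#\{(a,b):\ a,b\ge0,\ a\ne b,\ a+b\le n\}=\frac{n(n+3)}2-\Big\lfloor\frac n2\Big\rfloor=d_n .\tag{26}$$

The pairs $(1,0)$ and $(0,1)$ do not occur in $\Sigma$. So $d_n-2$ quadratures give all of $\mu_1,\dots,\mu_n$.

For the order, we use the variables $\tilde X=e^{-2i\theta}X$ and $\tilde Z=e^{2i\theta}Z$. They have the same brackets as $X$ and $Z$, and $p=\frac\ell4(2Y-\tilde X-\tilde Z)$. The coefficients of $\Sigma$ become $\tilde\sigma_{ab}=e^{2i(a-b)\theta}\sigma_{ab}$, and Eq. (25) reads

$$\frac{d\tilde\sigma_{ab}}{dE}=\frac{2i(a-b)}\ell\,\tilde\sigma_{ab}+\ell^2Q_{ab},$$

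where $Q_{ab}$ is a polynomial with constant coefficients in the $\tilde\sigma$'s of lower degree. This change only shifts $\xi$, so the $\tilde\sigma_{aa}$ are eliminated as before.

By Eq. (5), the $d_n$ functions $\ell$, $\dot\ell$ and $\tilde\sigma_{ab}$ (with $a\ne b$ and $2\le a+b\le n$) thus generate a differential field over $\mathbb C(E)$. This field contains $\mu_n$, because at $\xi=\theta$ one has $y=\sum\tilde\sigma_{ab}(y-ik)^a(y+ik)^b$. Hence the order of $\mu_n$ is at most $d_n$.

### C. Formula of depth $\lceil\log_2n\rceil$

Let $\mathcal L=\{p^2,\cdot\}$, and let $T(E)$ solve $\dot T=\mathcal LT$ with $T(0)=1$. Write $T=\sum_{j\ge0}T_j$, where $T_j$ raises the degree in $(X,Y,Z)$ by $j$. Since $J(E)=T(E)J(0)$, the coefficient $\mu_n$ only requires finitely many matrix elements of $T_0,\dots,T_{n-1}$.

We use the doubling of Newton's method. Suppose that $T_{<N}=\sum_{j<N}T_j$ is known. Then $S=T_{<N}^{-1}T$ satisfies

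$$\dot S=\mathcal BS,\qquad\mathcal B=T_{<N}^{-1}\mathcal L\,T_{N-1}.$$

The operator $\mathcal B$ raises the degree by at least $N$. So $S=1+\int_0^E\mathcal B$, up to terms that raise the degree by at least $2N$, and one layer gives $T_{<2N}$. Starting from $T_{<1}=1$, we obtain $\mu_n$ with $s$ layers as soon as $2^s\ge n$.

## V. Lower bounds via the symmetries of iterated integrals

In subsection A, we show that the iterated integrals appearing in $T$ are independent. This produces many derivations commuting with $d/dE$ in subsection B, whose action on $\mu$ is computed in subsection C. The lower bounds of Theorem 2 follow in subsections D and E, and Theorem 3 in subsection F.

### A. Independence of the iterated integrals of $\omega_j=u^{4-j}v^j$

For words in the letters $j\in\{0,\dots,4\}$, define

$$\mathcal I_\emptyset=1,\qquad \mathcal I_{j_1\dots j_s}(E)=\int_0^E\omega_{j_1}\,\mathcal I_{j_2\dots j_s}\,dE' .$$

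Theorem 1 of [13] states that such iterated integrals are linearly independent over a differential field containing the integrands if and only if no non-trivial constant combination of the integrands has a primitive in this field. Let us check this condition for $K$.

The $\omega_j$ span the irreducible representation $\mathrm{Sym}^4$ of the Galois group. If one non-zero combination had a primitive in $K$, then all would. By complete reducibility, the primitives could be chosen to form an equivariant linear map $\mathrm{Sym}^4\to K$.

Let $w$ denote a general solution of the Airy equation. The five equivariant maps $w^4\mapsto w^{4-j}\dot w^j$ form a $K$-basis of the linear maps $\mathrm{Sym}^4\to K$, because the Wronskian is non-zero. The coordinates $f_j$ of an equivariant map are invariant, so they belong to $\mathbb C(E)$. The identity $\frac d{dE}\sum_jf_jw^{4-j}\dot w^j=w^4$ then gives

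$$\dot f_j+(5-j)f_{j-1}-(j+1)Ef_{j+1}=\delta_{j0},\qquad f_{-1}=f_5=0 .$$

After elimination, $f=f_4$ satisfies

$$f^{(5)}+20Ef^{(3)}+30\ddot f+64E^2\dot f+64Ef=24 .\tag{27}$$

A pole of $f$ would give an uncancelled pole of $f^{(5)}$. A non-zero polynomial of degree $d$ gives a left side of degree $d+1$. So Eq. (27) has no rational solution.

The iterated integrals are therefore a basis of their $K$-span $\mathcal A$. This space is a differential ring, in which they multiply by the shuffle product.

### B. Derivations $\delta_h$ associated to polynomials $h(X,Y,Z)$

Let $\mathcal H_d$ be the linear span of the polynomials

$$\Lambda^d,\qquad\Lambda=2t_1t_2Y-t_2^2X-t_1^2Z,\qquad(t_1,t_2)\in\mathbb C^2 .\tag{28}$$

It contains $X^d$, $X^{d-1}Y$ and $Z^{d-1}Y$. Its restriction to $Y=0$ contains all the monomials $X^aZ^b$ of degree $d$. Since $\{Z,\Lambda\}=2it_2\,\partial_{t_1}\Lambda$, the space $\mathcal H_d$ is stable under $\{Z,\cdot\}$, and is generated from $X^d$ by this operator.

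By Eq. (19), one has $p^2=\sum_j\omega_jh_j$, where $h_0,\dots,h_4$ span $\mathcal H_2$. For a series $f(X,Y,Z)$ with constant coefficients, the unique first integral equal to $f$ at $E=0$ is

$$\hat f=Tf=\sum_{j_1\dots j_s}\mathcal I_{j_1\dots j_s}\,\{h_{j_1},\{\dots\{h_{j_s},f\}\dots\}\}.\tag{29}$$

By uniqueness, $\widehat{\{f,g\}}=\{\hat f,\hat g\}$. We regard $\hat f$ as a series in $(p,r,m)$ with coefficients in $\mathcal A$, and derivations of $\mathcal A$ act on these coefficients.

We say that $h$ is *realized* if there is a derivation $\delta_h$ of $\mathcal A$ that vanishes on $\mathbb C(E)$, commutes with $d/dE$, and satisfies

$$\delta_h\hat f=\widehat{\{h,f\}}\qquad\text{for all }f .\tag{30}$$

By the Jacobi identity, $[\delta_g,\delta_h]$ realizes $\{g,h\}$. So the realized polynomials form a Lie algebra. It contains the following elements.

(i) Let $\delta_j$ be the $K$-linear map that erases the last letter of a word if this letter is $j$, and gives zero otherwise. It is well defined by subsection A. It is a derivation of the shuffle product and commutes with $d/dE$. By Eq. (29), it realizes $h_j$.

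(ii) The infinitesimal Galois transformation $u\mapsto0$, $v\mapsto2iu$ of $K$ acts linearly on the $\omega_j$. The Leibniz rule on the integrands extends it to a derivation $\delta$ of $\mathcal A$ commuting with $d/dE$. Since Eq. (16) has coefficients in $\mathbb C(E)$, the series $\delta\hat f$ is a first integral. By Eq. (18), $\delta$ sends $(X,Y,Z)$ to $(0,2iX,4iY)$, so $\delta\hat f=\{X,f\}$ at $E=0$. Hence $X$ is realized. In the same way, $u\mapsto-2iv$, $v\mapsto0$ realizes $Z$.

Let $\mathfrak n$ be the Lie algebra generated by $\mathcal H_2$, and let $\mathfrak n^{(s)}$ be its derived series, with $\mathfrak n^{(0)}=\mathfrak n$. These algebras are stable under $\{Z,\cdot\}$, and one has

$$\{X^a,X^{b-1}Y\}=2ia\,X^{a+b-1}.$$

The choice $b=2$ shows by induction that $\mathcal H_d\subset\mathfrak n$ for all $d\ge2$. The choice $a=2^s+1$, $b=d-2^s$ then gives, by induction on $s$,

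$$\mathcal H_d\subset\mathfrak n^{(s)}\qquad\text{for }d>2^s .\tag{31}$$

In summary, every element of every $\mathcal H_d$ is realized. For $d>2^s$, the derivation can be chosen in the $s$-th derived algebra of the Lie algebra generated by the $\delta_j$. In particular, for $d\ge2$ we choose it to vanish on $K$.

### C. Action of $\delta_h$ on the generating function

Since $J=\widehat{J(0)}$ and $\partial_mJ=\ell$ at the origin, Eq. (22) shows that all the $\mu_n$ belong to $\mathcal A$. Let $\mathcal D=k\partial_p-2\mu\partial_r$. For two first integrals $f$ and $g$, Eqs (16) and (17) give at the point $P$

$$\frac d{dE}[f(P)]=-\mathcal Df+(Ek-\dot\mu)\,\partial_mf,\qquad\{f,g\}(P)=\partial_mf\,\mathcal Dg-\partial_mg\,\mathcal Df .$$

For $f=\hat h$ and $g=J$, with $J(P)=0$, these identities yield $\{\hat h,J\}(P)=\partial_mJ\,\frac d{dE}[\hat h(P)]$. On the other hand, applying $\delta_h$ to Eq. (22) gives $\{\hat h,J\}(P)=\partial_mJ\;\delta_h\mu$. We obtain the central identity

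$$\delta_h\,\mu=\frac d{dE}\big[\hat h(P)\big].\tag{32}$$

In the coordinates $(X,Y,Z)$, one has $P=kP_1+O(k^2)$ with $P_1=(-ie^{2i\theta},0,ie^{-2i\theta})$. If $h$ is homogeneous of degree $d$, then

$$\delta_h\mu_j=0\quad(j<d),\qquad\delta_h\mu_d=\frac d{dE}\,h(P_1).\tag{33}$$

At $P_1$, the monomial $X^aZ^b$ is a non-zero multiple of $e^{2i(a-b)\theta}$, and $\theta$ is strictly increasing. So for a homogeneous $h$, the function $h(P_1)$ is non-constant exactly when $h|_{Y=0}$ contains a monomial with $a\neq b$.

### D. Lower bound on the order

For each of the $d_n$ pairs of Eq. (26), choose $h_{ab}\in\mathcal H_{a+b}$ with $h_{ab}|_{Y=0}=X^aZ^b$, and let $\delta_{ab}$ realize it. We claim that the functions $\delta_{ab}\mu_n$ are linearly independent over $\mathbb C$.

Consider a non-trivial combination $h=\sum c_{ab}h_{ab}$, realized by $\delta_h=\sum c_{ab}\delta_{ab}$. Let $h^{[d]}$ be its homogeneous part of lowest degree $d$. If $d=n$, Eq. (33) gives $\delta_h\mu_n\ne0$.

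Suppose now that $d<n$, and that some $c_{ab}\ne0$ of degree $d$ has $a>b$. Otherwise, exchange the roles of $X$ and $Z$ in what follows. Take $g=X^{n-d}Y\in\mathcal H_{n-d+1}$.

Since $g(P_1)=0$, Eq. (33) gives $\delta_g\mu=O(k^{n-d+2})$. Moreover $\partial_m\hat h(P)=O(k^{d-1})$. Therefore

$$\delta_g\big[\hat h(P)\big]=\widehat{\{g,h\}}(P)-\partial_m\hat h(P)\,\delta_g\mu=k^n\{g,h^{[d]}\}(P_1)+O(k^{n+1}).\tag{34}$$

The restriction

$$\{g,h^{[d]}\}\big|_{Y=0}=-2i\,X^{n-d}\sum_{a+b=d}(a-b)\,c_{ab}X^aZ^b$$

contains a monomial whose degree in $X$ exceeds its degree in $Z$. Eqs (32) and (34) thus give $\delta_g\delta_h\mu_n\ne0$. Hence $\delta_h\mu_n\ne0$, which proves the claim.

The Wronskian of the functions $\delta_{ab}\mu_n$ is consequently non-zero. Since the $\delta_{ab}$ commute with $d/dE$, this means

$$\det\Big[\delta_{ab}\,\frac{d^j\mu_n}{dE^j}\Big]_{(a,b),\ 0\le j<d_n}\ne0 .\tag{35}$$

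Suppose that $\mu_n$ and its first $d_n-1$ derivatives satisfy a non-zero polynomial relation over $\mathbb C(E)$, and choose one of minimal degree. Applying the $\delta_{ab}$ and using Eq. (35), we find that all the partial derivatives of this polynomial are also relations. This contradicts minimality. With section IV.B, Theorem 2(a) is proved.

The $d_n-2$ derivations with $a+b\ge2$ vanish on $K$, so the same argument gives

$$\operatorname{trdeg}_KK(\mu_n,\dot\mu_n,\ddot\mu_n,\dots)\ge d_n-2 .\tag{36}$$

### E. Lower bounds on the number of quadratures and on the depth

We use the standard Galois correspondence for Picard-Vessiot extensions [15, Chapter 1]. Let $\Omega$ be generated over $K$ by the iterated integrals of length smaller than $n$. It is a Picard-Vessiot extension containing $\mu_n$, with a unipotent Galois group $\Gamma$. The Lie algebra of $\Gamma$ consists of the $K$-derivations of $\Omega$ commuting with $d/dE$, so it contains the $\delta_j$.

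To each field $K'$ of a formula, we attach the closed subgroup

$$\Gamma(K')=\mathrm{Gal}(\Omega K'/K')=\mathrm{Gal}(\Omega/\Omega\cap K').$$

A free step does not change this group, because a complex unipotent group is connected and has no non-trivial character. A layer of $a$ primitives is a Picard-Vessiot extension whose group lies in $(\mathbb C^a,+)$. It replaces $\Gamma(K')$ by a normal subgroup, with a commutative quotient of dimension at most $a$.

Let $K'$ be the last field of a formula for $\mu_n$ with $q$ quadratures and depth $s$. Then

$$\operatorname{trdeg}_K(\Omega\cap K')=\dim\Gamma-\dim\Gamma(K')\le q .$$

The field $\Omega\cap K'$ contains $\mu_n$ and its derivatives, so Eq. (36) gives $q\ge d_n-2$.

Moreover, $\Gamma(K')$ contains the $s$-th derived group of $\Gamma$. The $s$-th derived Lie algebra therefore annihilates $\mu_n$. If $n>2^s$, this algebra contains a derivation $\delta_{X^n}$ by Eq. (31), whereas $\delta_{X^n}\mu_n\ne0$ by Eq. (33). Hence $2^s\ge n$. With section IV, the proof of Theorem 2 is complete.

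### F. Algebraic independence of the cumulants

By Eq. (33), the derivation $\delta_{X^n}$ annihilates $\mathbb C(E)$, the functions $\mu_1,\dots,\mu_{n-1}$ and all their derivatives. For $n\ge2$, it also annihilates $K$. It does not annihilate $\mu_n$, which is therefore transcendental over the field generated by these elements. This proves the first two statements of Theorem 3.

Each non-zero polynomial in the $\mu_n$ with rational coefficients is then a non-zero real analytic function of $E$. It has countably many zeros, and there are countably many such polynomials. So outside a countable set of energies, the numbers $\mu_n(E)$ are algebraically independent over $\mathbb Q$.

By a theorem of Hurwitz [16], the Taylor coefficients of a power series satisfying an algebraic differential equation over $\mathbb C$ lie in a finitely generated extension of $\mathbb Q$. So at these energies, $\mu(\cdot,E)$ satisfies no such equation.

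Finally, $\mu_2(E)\neq0$ at these energies. The local change of variable $\lambda=\partial_k\mu$ identifies the fields $\mathbb C(k,\mu,\partial_k\mu,\dots)$ and $\mathbb C(\lambda,I,I',\dots)$, so the same conclusion holds for $I(\lambda)$. Theorem 3 is proved.

## VI. Conclusion

For the Halperin model, the perturbative solution of [5] can be simplified, because the integrations over the Riccati variable can be replaced by the recursion of Eq. (7) on trigonometric polynomials. Theorem 2 gives the limit of such simplifications. The nesting depth can be made logarithmic in $n$, but the number of primitives in the energy must grow as $n^2/2$. By Theorem 3, there is no exact algebraic relation between the cumulants, although they obey single parameter scaling asymptotically at high energy [3].

The bounds (b) and (c) concern primitives in the energy, and do not count definite integrals over auxiliary variables. The bound (a) does not depend on any choice of representation. We have not determined whether the exceptional set of Theorem 3 is empty, and we have not treated the supersymmetric model of [5].

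## Appendix A: Estimates for the extended Riccati equation

We allow complex energies with $\mathrm{Re}\,E>E_*-1$ and $|\mathrm{Im}\,E|<1$. Set $\kappa^2=\max(1,\mathrm{Re}\,E)$, $\rho=\sqrt{R^2+\kappa^2}$ and $U=R^3/3+ER$. All constants depend only on $E_*$. We have $|L_1|,|L_2|\le\tau\rho$ and $|p|\le\tau^2$. The operator

$$(\mathcal Gf)(R)=\int_0^\infty e^{U(R)-U(R+t)}f(R+t)\,dt$$

inverts $U'-\partial_R$ on functions of polynomial growth. For $t\ge0$, one has

$$\mathrm{Re}\,[U(R+t)-U(R)]=t\Big(\mathrm{Re}\,E+R^2+Rt+\frac{t^2}3\Big)\ge\frac{t(\rho^2+t^2)}{16}-Ct ,$$

and the ratio $\rho(R+t)/\rho(R)$ lies between $(1+t)^{-1}$ and $1+t$. Consequently

$$|f|\le\rho^{\nu}\ \Longrightarrow\ |\mathcal Gf|\le C\rho^{\nu-2}\qquad(\nu=1,-1,-2).\tag{A1}$$

We solve Eq. (11) as the fixed-point problem

$$\phi=-\mathcal G\,(L_2-2p\phi-L_1\phi^2).\tag{A2}$$

On the ball $\sup|\rho\phi|\le2C\tau$, one has $2p\phi+L_1\phi^2=O(\tau^3/\rho)$. By Eq. (A1), for small $\tau$ the right side of Eq. (A2) preserves this ball and has Lipschitz constant $O(\tau^2)$. The Picard iterates converge uniformly. Their limit $\phi$ is holomorphic in $(E,\mathbf z)$ and real for real parameters. The Cauchy inequalities bound its derivatives in the parameters by $O(1/\rho)$, locally uniformly.

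Eq. (A1) also gives $\phi=-\mathcal GL_2+O(\tau^3\rho^{-3})$. The function $f=L_2/\rho^2$ satisfies

$$(U'-\partial_R)f=L_2+(E-\kappa^2)f+O(\tau\rho^{-2}),$$

so that $\mathcal GL_2=f+O(\tau\rho^{-4}+|E-\kappa^2|\,\tau\rho^{-3})$. After multiplication by $L_1$, we obtain

$$p+L_1\phi=\frac{p\kappa^2+m+(\dot\alpha\beta-\alpha\dot\beta)R}{\rho^2}+O\Big(\frac{\tau^2}{\rho^3}+\frac{\tau^4+|E-\kappa^2|\,\tau^2}{\rho^2}\Big).\tag{A3}$$

The odd term drops out of the symmetric integral, which thus converges locally uniformly. So $J$ is holomorphic. For real $E\ge1$, one has $\kappa^2=E$, and the integration of Eq. (A3) gives Eq. (13).

## Appendix B: Explicit first cumulants

### 1. Second and third cumulants at any energy

We introduce the convergent oscillatory integrals

$$A=\int_E^\infty u^4\,dE',\qquad B_1=\int_E^\infty uv^3A\,dE',\qquad B_2=\int_E^\infty u^3vA\,dE' .$$

At order $k^2$, the bracket of Eq. (7) is $\frac14\ell^2\sin^22(\theta-\xi)$, so that $y_2=-\frac12\mathrm{Im}(Ae^{-4i\xi})$. At order $k^3$, the bracket is

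$$y_2\;\mathrm{Im}\Big(\frac{u^3v}2e^{-2i\xi}-\frac{u^4}4e^{-4i\xi}\Big).$$

Integration and Eq. (8) give

$$\mu_2=\frac1{2\ell}\,\mathrm{Im}\big[Ae^{-4i\theta}\big],\qquad\mu_3=\frac1{4\ell}\,\mathrm{Im}\big[A^2e^{-8i\theta}+B_1e^{-2i\theta}-3B_2e^{-6i\theta}\big].\tag{B1}$$

With the complex conjugates, these formulas use 2 and 6 quadratures, so they are optimal.

As a check, integrations by parts at large $E$ give

$$\mu_1\simeq\frac1{4E}-\frac{15}{64E^4},\qquad\mu_2\simeq\frac1{8E}-\frac{19}{256E^4},\qquad\mu_3\simeq\frac{11}{256E^4}.$$

These are the first three coefficients of $\frac c{8E}+\frac{c(11c-120)}{1024E^4}$ with $c=k(k+2)$. This expression has the Gallavotti-Cohen symmetry $k\to-2-k$ discussed in [5]. At $k=2$, it reproduces the expansion $\frac1E-\frac1{4E^4}$ of the exact second-moment exponent, which solves $\mu^3+4E\mu=4$ [3].

### 2. Variance at zero energy

One has $u(E)=2\sqrt\pi\,e^{i\pi/6}\mathrm{Ai}(e^{-i\pi/3}E)$. Hence $\theta(0)=\pi/6$, and $\dot u/u=-\mu_1+i/\ell$ has argument $2\pi/3$ at $E=0$. This gives $\mu_1(0)=1/(\sqrt3\,\ell(0))$.

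A rotation of the contour and the known integral $\int_0^\infty\mathrm{Ai}^4(t)\,dt=\ln3/(24\pi^2)$ [14, §9.11] yield $A(0)=-\frac23\ln3$. Eq. (B1) then gives

$$\frac{2\mu_2(0)}{\mu_1(0)}=\ln3 .\tag{B2}$$

The value $2\mu_2(0)\approx0.400$ agrees numerically with the hypergeometric expression of [3].
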